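# A Precision–Scale Law for Monotone Graph Problem Solving by Iterative Homogeneous Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative homogeneous graph neural networks (GNNs) are meant to solve graph problems at every size and weight scale, but their modules are only learned approximately. We determine how accurate the modules must be, for every problem that is monotone and homogeneous in the edge weights. In our model, nodes and edges are linked in an arbitrary list, polynomial padding is allowed, and pooling is exact. Every module suffers an adversarial relative error before its final ReLU. We introduce the *span* of a problem, which measures the logarithmic range of weights that must be read accurately. On instances of size $N$, networks with max pooling tolerate errors of order $1/p(N)$, for polynomially bounded $p$ and polynomially many iterations, exactly when the problem has a polynomial-time approximation scheme and span $p$. With sum and mean pooling, the same holds with span $p\log N$. A constant error is therefore tolerable at all scales for shortest path, maximum flow and matching. For directed shortest path, max pooling needs error $\Theta(1/\log N)$, and without pooling the parameters that work at all scales have measure zero.

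## 1 Introduction

Classical graph algorithms work on inputs of any size, and a central aim of graph algorithm learning is to obtain GNNs that do the same after training on small graphs. Tang et al. [1] proposed two ingredients for this purpose. One is to repeat a GNN layer until a learned stopping criterion fires. The other is to remove all biases, so that each multilayer perceptron becomes a positively homogeneous *HomoMLP*. Trained on graphs with fewer than 34 nodes, their model found shortest paths on graphs with 5000 nodes.

However, their two representation results do not combine. The iterative module reproduces an algorithm when its body is *exact*, whereas a HomoMLP is only guaranteed to *approximate* a homogeneous body. A relative error $\varepsilon$ in a Bellman–Ford step can become a factor $(1+\varepsilon)^k$ after $k$ steps. This leaves a basic question: *which problems can be solved at all scales by inexact modules, and how inexact may the modules be?*

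We answer this question for monotone homogeneous problems. The model, given in Section 3, supplies an arbitrary order on the nodes and edges and allows blank padding. It has exact pooling, unbounded magnitudes, and errors that act before each module's final ReLU.

The answer depends on pooling. A module can change a magnitude by only a bounded factor, so comparing magnitudes of ratio $e^t$ costs an error of about $\varepsilon t$. Sum pooling multiplies by $N$ in one step and reduces the cost to about $\varepsilon t/\log N$. We prove that these costs are unavoidable. We also prove that, apart from computational hardness, they are the only obstruction. In particular, the number of iterations need not enter the error.

Our contributions are the following. **(1)** We characterize the monotone homogeneous problems that can be solved with polynomial padding and iteration counts, for each precision schedule and for both kinds of pooling (Theorem 1). **(2)** We deduce that constant precision suffices for many classical problems when sum and mean pooling are available. Shortest path needs no padding (Corollary 1). **(3)** We show that, on directed paths, the other architectures fail even under one fixed perturbation of their modules (Theorem 2). **(4)** We obtain an end-to-end learning guarantee. In the constructed architecture, random parameters conditioned to fit finitely many graphs of bounded size are, with high probability, accurate on all graphs for almost all weights (Corollary 2). This guarantee has no explicit sample bound and does not concern gradient descent.

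## 2 Related Work

**Graph Algorithm Learning.** Nerem et al. [2] proved that near-minimizers of a sparsity-regularized loss implement a fixed number of Bellman–Ford steps with small relative error. Wittig et al. [3] gave extrapolation guarantees for broader Lipschitz classes of fixed depth. Such error bounds compound when the network is iterated. Wang et al. [4] control the accumulation when the target update is a contraction. Other works learn exact rules on binary data [5], or extract an exact program from an approximate network [6]. We keep both the real weights and the inexact network, and assume no contraction.

**Exact Representation.** Recurrent networks simulate Turing machines [7], and recurrent GNNs compute every computable function invariant under color refinement [8]. Polynomial-size ReLU networks compute the optimal values of efficiently solvable combinatorial problems on real inputs [9, 10]. These constructions rely on exact arithmetic.

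**Computation with Errors.** Restoring noisy digital signals goes back to von Neumann [11]. Under analog noise, a recurrent network with bounded states recognizes only regular languages [12]. A GNN differs because its memory grows with the graph. A further difficulty is that a continuous device cannot always turn a real number into a clean bit in bounded time [13]. Our registers follow the masking registers of Friedrichs, Függer and Lenzen [14]. Shifted grids were used to avoid the transition regions of ReLU networks by Lu et al. [15]. We combine these ideas with a way of measuring weights of unbounded range, and prove a matching lower bound.

## 3 Backgrounds

**Graphs and problems.** An instance is a directed graph $G=(V,E)$ with at least one edge, node labels from a fixed finite set, and weights $w\in(0,\infty)^E$. Its size is $N=|V|+|E|$. We write $\log N$ for $\lceil\log_2N\rceil$ and $\|\cdot\|$ for the maximum norm.

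A *problem* is a function $f(G,w)>0$, defined for all $G$ in some class and all $w$. We often omit $G$. Throughout, $f$ is nondecreasing in each weight and satisfies $f(\lambda w)=\lambda f(w)$ for $\lambda>0$. Changing every weight by a factor of at most $e^\eta$ therefore changes $f$ by at most that factor.

An *$\eta$-test* is a halting Turing machine that reads $G$ and weights written as binary fractions. It accepts if $f\le1$ and rejects if $f\ge e^\eta$. We call $f$ *approximable* if it has a polynomial-time $\eta$-test for every $\eta>0$. This is the decision form of a polynomial-time approximation scheme.

**Iterative homogeneous GNNs.** We use node, edge and global states, as in [16]. Each node and each edge is a *cell*. The cells are placed in an arbitrary list, possibly followed by blank cells, and $\beta\ge N$ denotes their total number. Typed links join each edge to its tail and to its head, and each cell to the next one, in both directions. The list plays the role of node identifiers. A network must be correct for every order.

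A network has finitely many nonnegative *cell variables* and *global variables*, all initially zero. The weight $w_i$ is an additional read-only cell variable, equal to zero outside the edges. One iteration evaluates a fixed sequence of modules, and each variable is written by one module. A module outputs $[\varphi(z)]_+$, where $\varphi$ is a HomoMLP, that is, a bias-free ReLU network.

- A cell module is evaluated at all cells simultaneously. Its parameters may depend on the kind and label of the cell. Its input $z$ is a fixed selection of the cell's variables, global variables, and aggregates of a variable over the neighbors of one link type.
- A global module reads a fixed selection of global variables and of cell variables pooled over all cells.

A **max network** aggregates and pools only by maximum. An **additive network** may also use sums and means. A **local network** may use all three aggregates but has no global variables.

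The network stops after the first iteration in which a designated variable $s$ is positive, and returns a designated variable $x$. These variables are global, except in a local network, where they are read at the target node. Unlike the sigmoid criterion of [1], this stopping rule is exactly scale-invariant.

**Inexact modules.** In an *$\varepsilon$-run*, each module evaluation returns
$$[\varphi(z)+\xi]_+,\qquad \|\xi\|\le\varepsilon\|z\|,$$
where $\xi$ is chosen adversarially each time. This covers small changes of the parameters. It also covers replacing $\varphi$ by any homogeneous function that is within $\varepsilon$ of it on the unit cube.

A *precision schedule* is a positive integer function $p(N)\le N^{O(1)}$ computable in time polynomial in $\log N$. A class of networks *solves $f$ at precision $p$* if the following holds. For every $\delta\in(0,1]$ there are a network in the class, with rational parameters, and a constant $\varepsilon>0$, such that every $(\varepsilon/p(N))$-run on every instance stops with output within a factor $e^\delta$ of $f$. The class does so *efficiently* if the padding is a polynomial in $N$ and the number of iterations is at most a polynomial in $N$, regardless of the weights.

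## 4 Method

We define the span in Section 4.1 and state the main theorem in Section 4.2. Section 4.3 treats fixed perturbations. All proofs are in the Appendices.

### 4.1 The span of a problem

**Definition 1.** Let $\ell=\ell(N)\ge1$ and let $c$ be a positive integer. For weights $w,w'$ on the same graph, put
$$t_i=\ln\frac{w_i}{f(w)},\qquad t_i'=\ln\frac{w'_i}{f(w)}.$$
Call $w'$ a *$c$-distortion* of $w$ if every edge $i$ satisfies at least one of
$$|t_i'-t_i|\le\frac{|t_i|}{c\,\ell},\qquad t_i,t_i'\ge N^c,\qquad t_i,t_i'\le-N^c.$$
The problem $f$ has *span $\ell$* if for every $\delta>0$ there is a $c$ such that $|\ln(f(w')/f(w))|\le\delta$ for all instances and all their $c$-distortions.

Roughly, weights within a factor $e^{O(\ell)}$ of the answer must be known to constant relative accuracy, and more distant weights may be known less accurately. Increasing $\ell$ weakens the condition. Constant factors in $\ell$ do not matter.

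### 4.2 The precision–scale law

**Theorem 1** (Precision–scale law). *Let $f$ be a monotone homogeneous problem and let $p$ be a precision schedule.*

*(a) Max networks solve $f$ efficiently at precision $p$ if and only if $f$ is approximable and has span $p$.*

*(b) Additive networks solve $f$ efficiently at precision $p$ if and only if $f$ is approximable and has span $p\log N$.*

*(c) Suppose that $f$ has the span required in (a) or (b). Suppose also that, for every $\eta$, it has an $\eta$-test with work space $O(N+\log(\text{input length}))$. Then the corresponding networks solve $f$ at precision $p$ without blank cells. They use $2^{O(N)}$ iterations, and polynomially many if these tests run in polynomial time.*

For the efficient solution of these problems, additive pooling is thus worth exactly a factor $\log N$ in the tolerated error.

The construction has three parts. A digital *controller* sees the graph, but its decisions never depend on the weights. It drives an *accumulator* that multiplies one weight by a prescribed factor in a short burst, so no measured value is ever stored for long. Comparisons between such products are written to self-restoring *registers*, on which the test is simulated. Some comparisons are necessarily ambiguous, and we contain their effect using one stored bit per edge.

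For the converse, we apply a slowly varying change of scale to every number in an exact run. We show that the result is a legal inexact run on distorted weights.

### 4.3 Fixed perturbations

A trained network makes the same error whenever a module receives the same input. The next theorem shows that local and max networks are limited even by errors of this kind. A directed path is listed in its natural order, with the source first and the target last.

**Theorem 2** (Limits of local and max networks). *Let $K\ge1$.*

*(a) Fix any local architecture. The parameter vectors whose exact runs return the length of every directed path within a factor $K$, for almost all weights, form a set of Lebesgue measure zero. Moreover, if all $\varepsilon$-runs of a fixed local network achieve this factor on the path with $n$ edges, then $n=O(1/\varepsilon)$.*

*(b) Let a max network have $L$-Lipschitz modules, with $L\ge1$, and let $0<\varepsilon\le1$. Suppose that it achieves the factor $K$ on the unit-weight path with $n$ edges whenever its modules are replaced by fixed continuous homogeneous functions within $\varepsilon$ on the unit cube. Then $n\le K^{6L^3/\varepsilon}$.*

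## 5 Solving Graph Theory Problems

**Classical problems.** Call $f$ a *min–max problem* if, for each $G$, it is an expression built by minima and maxima from sums $w(S)=\sum_{i\in S}w_i$ with $S\subseteq E$. Examples are shortest path, radius, diameter, minimum spanning tree, maximum flow (as a minimum cut), maximum weight matching and the traveling salesman problem (TSP). Each is taken on the graphs where its value is positive and finite.

**Corollary 1** (Constant precision at all scales). *Every min–max problem has span $\log N$. Hence additive networks solve it efficiently at constant precision if and only if it is approximable. They solve shortest path efficiently without blank cells, and TSP in $2^{O(N)}$ iterations without blank cells.*

For directed shortest path, at a fixed output accuracy, we obtain the following picture.

| Global communication | Tolerated module error at size $N$ |
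|---|---|
| None | at most $O(1/N)$ |
| Max pooling | $\Theta(1/\log N)$ |
| Sum and mean pooling | $\Theta(1)$ |

**An easy problem that needs high precision.** Consider the discounted length $f(w)=\sum_{i=1}^n2^{-i}w_i$ of a path. At $w_i=2^i$, at least half of the edges have $t_i=\Omega(n)$. A $c$-distortion can therefore multiply $f$ by $\frac12\exp(\Omega(n/(c\ell)))$, which forces $\ell=\Omega(N)$. Efficient additive networks tolerate only error $O(\log N/N)$ on this linear function.

**Learning from graphs of bounded size.** Let $f$ be approximable with span $\log N$, and fix $\delta$. Take the architecture, padding and iteration bound supplied by Theorem 1(b) for $p=1$. A parameter vector *fits* an instance if its exact run stops within the bound with output within a factor $e^\delta$ of $f$. Let $\mathcal D_n$ choose uniformly among the ordered graphs of the class of size at most $n$, with independent uniform weights in $(0,1]$.

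**Corollary 2** (End-to-end generalization to all scales). *A nonempty open set of parameter vectors fits every instance. Let $\pi$ be a prior with positive density and let $\epsilon_0>0$. Then there are $n$ and $M$ with the following property. Draw $M$ instances from $\mathcal D_n$, and draw $\theta$ from $\pi$ conditioned on fitting them. With probability at least $1-\epsilon_0$, $\theta$ fits every graph of the class, of any size, for almost all weights.*

Neither the intermediate states nor the stopping time are supervised. In contrast, Theorem 2(a) shows that a local network for directed shortest path has this property with probability zero whenever its parameters have a density.

## 6 Conclusion

For monotone homogeneous problems, the precision that an iterative homogeneous GNN needs is determined by the span of the problem and the kind of pooling. Our networks use a list order, a sparse wiring between modules and very large control signals. Whether dense anonymous architectures trained by gradient descent can reach the same tolerance remains open.

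# Appendices

## A Organization of the Appendices

Section B.1 proves that the conditions of Theorem 1 are necessary. Section B.2 builds a programmable machine from inexact modules, and Section B.3 programs it to prove sufficiency. Section B.4 proves Theorem 2, and Section C proves the corollaries.

## B Theoretical Analysis

### B.1 Proof of Theorem 1: necessity

The *values* of a run are the weights and all positive numbers that its variables ever hold.

**Lemma 1** (Rescaling a run). *Let the modules be $L$-Lipschitz with $L\ge1$, and let $0<\varepsilon\le1$. Put $B=1$ for a max network and $B=\beta$ for an additive network. Let*
$$Q=LB^2,\qquad \zeta=\frac{\varepsilon}{24L},\qquad H=(Q/\zeta)^2,\qquad 0\le\gamma\le\frac{\zeta}{1+\ln Q}.$$
*Consider an exact run on $w$. Let $\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ is $\gamma$-Lipschitz and $\lambda_2$ is nondecreasing. Assume that $\lambda_2(\ln a)=\lambda_2(\ln b)$ for any two values $a,b$ within a factor $H$ of each other. Put $\psi(a)=ae^{\lambda(\ln a)}$ and $\psi(0)=0$. Then applying $\psi$ to every variable gives an $\varepsilon$-run on $\psi(w)$ with the same stopping time.*

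*Proof.* Fix a module evaluation with input $z$, and let $z'$ be its input in the transformed run. If $z=0$, then $z'=0$ and the output is zero. Otherwise, let $a$ be the largest value that enters $z$, directly or through an aggregate. Then $a/B\le\|z\|\le Ba$. Put $\mu=\psi(a)/a$. We claim that every value $b\le Qa$ satisfies
$$|\psi(b)-\mu b|\le3\zeta\mu\,(b+a/Q).\tag{1}$$

- If $b\ge a/Q$, then $|\lambda(\ln b)-\lambda(\ln a)|\le\gamma\ln Q\le\zeta$. The left side is at most $2\zeta\mu b$.
- If $a/H\le b<a/Q$, put $y=bQ/a<1$. The left side is at most
$$\mu b\big((a/b)^\gamma-1\big)=\mu(a/Q)(Q^\gamma y^{1-\gamma}-y)\le3\zeta\mu a/Q.$$
Here we used $Q^\gamma\le1+2\zeta$ and $y^{1-\gamma}-y\le\gamma y^{1-\gamma}\ln(1/y)\le\gamma$.
- If $b<a/H$, then $\lambda_2(\ln b)\le\lambda_2(\ln a)$. Both $\psi(b)$ and $\mu b$ are at most $\mu a(b/a)^{1-\gamma}\le\mu aH^{-1/2}=\zeta\mu a/Q$.

Take maxima, sums or means in (1), and use $Ba/Q\le\|z\|$. This gives $\|z'-\mu z\|\le6\zeta\mu\|z\|$. Consequently
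$$\mu\|z\|\le2\|z'\|,\qquad \|\varphi(z')-\mu\varphi(z)\|\le6L\zeta\mu\|z\|.$$

A positive output $b$ satisfies $b\le L\|z\|\le Qa$, so (1) gives $|\psi(b)-\mu b|\le6L\zeta\mu\|z\|$. In such a coordinate, choose the perturbed preactivation to be $\psi(b)$. In every other coordinate, choose the corresponding nonpositive entry of $\mu\varphi(z)$. The required error is at most $12L\zeta\mu\|z\|\le\varepsilon\|z'\|$. Finally, $\psi$ preserves positivity and hence the stopping time. ∎

Now suppose that $f$ is solved efficiently at precision $p$. Let $\ell=p$ for max networks and $\ell=p\log N$ for additive networks.

**Approximability.** Simulate the exact run in rational arithmetic. Each module multiplies the magnitudes and the common denominator by at most $O(\beta)$, so the simulation takes polynomial time. Taking $\delta<\eta/2$ gives an $\eta$-test.

**Span.** Fix a network with accuracy $\delta\le1$. We apply Lemma 1 with error $\varepsilon/p$ and $\gamma=1/(c\ell)$. For large $c$, this $\gamma$ is admissible for all $N$. A run has $N^{O(1)}$ values, and $\ln H=O(\log N)$. So, for large $c$, each of the intervals $(N^c/2,N^c)$ and $(-N^c,-N^c/2)$ contains a *free point* of the run. By this we mean a point at distance more than $\ln H$ from the logarithm of every value.

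Normalize $f(w)=1$, and let $w'$ be a $c$-distortion of $w$. Suppose first that $f(w')\ge1$, and let $\Lambda>0$.

Apply the lemma to the run on $w$ with
$$\lambda(t)=\gamma|t|+\Lambda\mathbf 1[t>t_+],$$
where $t_+$ is a positive free point of that run. Call the new weights $w^\uparrow$. The logarithm of the original output lies in $[-\delta,\delta]$, so the new output is at most $e^{2\delta}$. The transformed run must also be accurate, and therefore $f(w^\uparrow)\le e^{3\delta}$.

Apply the lemma to the run on $w'$ with $\lambda(t)=-\Lambda\mathbf 1[t<t_-]$, where $t_-$ is a negative free point of that run. Call the new weights $w^\downarrow$. The output is at least $e^{-\delta}$, so it is unchanged. Therefore $f(w')\le e^{2\delta}f(w^\downarrow)$.

For large $\Lambda$ we have $w^\downarrow\le w^\uparrow$ on every edge. In the first case of Definition 1, this follows from $t_i'\le t_i+\gamma|t_i|$. In the second case $w_i$ has been raised by $e^\Lambda$, and in the third $w_i'$ has been lowered by $e^\Lambda$. Monotonicity gives $f(w')\le e^{5\delta}$.

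If $f(w')\le1$, use $-\gamma|t|-\Lambda\mathbf 1[t<t_-]$ on the run on $w$ and $\Lambda\mathbf 1[t>t_+]$ on the run on $w'$, with free points of the respective runs. The same argument with reversed inequalities gives $f(w')\ge e^{-5\delta}$. Hence $f$ has span $\ell$. ∎

### B.2 A machine built from inexact modules

Keep the same $\ell$, and put $D(t)=1+|t|/\ell$. Fix a rational $\kappa\in(0,1)$.

A *controller* is a deterministic Turing machine with $O(\beta)$ work space that can read the listed graph but not the weights. It issues instructions on $O(\beta)$ registers. At any time a register *reads 0*, *reads 1*, or is unreadable. The controller never sees the registers. In the instructions below, $|t|\le N^{O(1)}$, and the controller need only compute $t$ to a small constant additive error.

- **Anchor$(a)$** selects an edge $a$ and writes 0 to all registers. It is the first instruction.
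- **Clear** writes 0 to one register.
- **Nand** writes 1 if one of its two sources reads 0, and writes 0 if both read 1.
- **Compare$(i,t)$** writes 1 if $\ln(w_i/w_a)\ge t+\kappa D(t)$, and writes 0 if $\ln(w_i/w_a)\le t-\kappa D(t)$.
- **Output$(R,t)$** stops if 1 was last written to $R$, and continues if 0 was. Whenever it stops, it returns $w_ae^t$ within a factor $e^{\kappa D(t)}$.

In all other cases the written content, or the decision to stop, is *unspecified*. The registers satisfy two guarantees until they are overwritten.

- **(R1)** A register to which a bit was written reads that bit.
- **(R2)** After an unspecified write, a register either always reads 0 or has one *switching* iteration. It reads 0 before that iteration and 1 after it.

**Lemma 2** (Implementation). *For every controller there are a network of the given kind, with rational parameters, and a constant $\varepsilon>0$, such that all $(\varepsilon/p)$-runs execute its instructions as specified. The slowdown is polynomial in $\beta$.*

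*Proof.* We take $\varepsilon\le\min(10^{-3},\kappa/16)$ and decrease it once more below. All modules are built from linear maps, minima and maxima, so they are HomoMLPs. They are evaluated in the order in which we introduce them. Each gate is evaluated just before its result is used.

*Boolean variables.* A global unit is updated by $U\leftarrow4\max(U,\max_iw_i)$. After the first iteration, $U$ grows by a factor in $[3.9,4.1]$ each time. In iteration $k$ it exceeds $3^k\max_iw_i$.

A Boolean variable is written either as exactly 0 or within 1% of $U$. When it is read, in the same or the next iteration, its value $z$ is 0 or lies in $[U/8,2U]$. The same is true of a maximum of such variables, which computes their OR. Thus $\min(8z,U)\in\{0,U\}$.

Using $\min$, $\max$ and $z\mapsto U-z$, a module can compute any Boolean function of its inputs as a number $b\in\{0,U\}$. Let its preactivation be $2b-U$. The error is at most $2\varepsilon U$, so the output is again a valid Boolean variable.

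These variables simulate the controller without error. The list is its tape, with a large enough alphabet. Max pooling broadcasts its state. It tests an incidence by marking one cell and visiting the other. The all-zero pattern encodes its initial configuration.

*Gates.* A gate is a module $\langle z\rangle=[z-o]_+$ with its own Boolean variable $o$. This variable is determined by the controller's state and, for a cell gate, by the cell's tape symbol. If $o=0$, the gate is *open* and returns $z$ with relative error at most $\varepsilon/p$. If $o\ge2z$, the gate is *closed* and returns exactly 0.

Every gated signal below is at most $\exp(\beta^{O(1)})\max_iw_i$. The controller first waits for polynomially many iterations with all gates closed. During this wait, the only nonzero gate inputs are the weights, which are at most $U/3$. Afterwards, $U$ is large enough to close any gate. In the formulas below, each pair of brackets is a separate gate.

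*Anchor.* Let $r\leftarrow\max_i\langle w_i\rangle$, with only the gate at $a$ open. Closing all gates for one iteration sets every non-control variable to zero, so a new anchor can then be selected. From now on we use units in which $w_a=1$. Then $r\in[0.99,1.01]$ and $|\ln r|\le\kappa/4$.

*Accumulator.* With $\alpha=1+\kappa/8$, let
$$x\leftarrow\max_i\langle w_i\rangle+\langle x\rangle+\alpha\langle x\rangle+\alpha^{-1}\langle x\rangle+\operatorname*{sum}_i\langle x\rangle+\operatorname*{mean}_i\langle x\rangle.$$
A max network omits the last two terms. At most one term is active at a time. An iteration can therefore load a weight, hold $x$, or multiply $x$ by $\alpha^{\pm1}$. An additive network can also multiply by an integer $k\le\beta$, by opening $k$ gates in the sum. It can divide by $\beta$ by opening one gate in the mean. Each iteration adds an error of at most $4\varepsilon/p$ to $\ln x$.

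To produce $w_ie^t$, the controller first approximates $e^t$ within a factor $e^{\kappa/4}$. A max network uses $\alpha^j$ with $|j|=O(1+|t|)$. An additive network uses $\beta^jk\alpha^{j'}$ with $1\le k\le\beta$, $|j'|=O(1)$ and $|j|=O(1+|t|/\log N)$.

The controller prepares binary counters and cell marks, and only then loads $w_i$. Counting down in binary takes constant amortized time, and $x$ is held between multiplications. In both cases the accumulated error in $\ln x$ is $O(\varepsilon D(t))$. For small enough $\varepsilon$,
$$\big|\ln x-\ln(w_ie^t)\big|\le\kappa D(t)/2.\tag{2}$$

*Logic.* Each cell has a constant number of registers, whose values will lie in $[0,1.02]$. A register reads 0 if its value is at most $0.45$, and reads 1 if it is at least $0.9$. Two global variables $y,y'$ each copy one selected register through gates and max pooling. Put
$$\nu\leftarrow\big[\min(r,\,4r-5\min(y,y'))\big]_+,\qquad q\leftarrow\big[\tfrac{16}{\kappa}(r-x)\big]_+,\qquad \chi\leftarrow[r-q]_+,\qquad s\leftarrow\langle y\rangle.$$
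Call a number *high* if it is within $0.002$ of $r$. Neither $\nu$ nor $\chi$ ever exceeds $r+0.002$.

If a source reads 0, then $\min(y,y')\le0.46$ and $\nu$ is high. If both read 1, then $\min(y,y')\ge0.89$ and $\nu=0$. This implements Nand.

For Compare$(i,t)$, produce $w_ie^{-t}$ in $x$. In the first specified case, (2) gives $x\ge e^{\kappa/4}r$. The preactivation of $q$ is then at most $-2x+\varepsilon x$, so $q=0$ and $\chi$ is high. In the second case, $x\le e^{-\kappa/4}r$. Then $q\ge1.5r$ and $\chi=0$.

For Output, produce $w_ae^t$ in $x$, copy $R$ to $y$, and open the gate of $s$ for one iteration.

*Registers.* Each register $R$ has an auxiliary variable $\bar R$, and
$$\bar R\leftarrow[\min(5R-r,r)]_+,\qquad R\leftarrow\langle\bar R\rangle+\langle\nu\rangle+\langle\chi\rangle.$$
At most one of the three gates is open. Closing all three implements Clear. Values stay at most $1.02$, and a high number is stored as at least $0.98$.

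Between writes, the first gate is open. If $R=0$, it remains exactly 0. If $R>0.45$, then $5R-r\ge r$, so $\bar R$ is high and $R\ge0.98$ from the next iteration on. This proves (R1) and (R2). ∎

### B.3 Proof of Theorem 1: sufficiency

Fix a rational $\eta\in(0,\delta/9]$, and let $c$ be given by Definition 1 for accuracy $\eta$. Put
$$\gamma=\min\Big(\frac1{8c},\frac\eta{16}\Big),\qquad\kappa=\frac{\gamma}{4(c+1)}.$$

**Candidates.** Some edge $a$ satisfies $|\ln(w_a/f(w))|<c\ell$. Otherwise, multiplying all weights by $e$ would be a $c$-distortion, which is impossible because $\eta<1$.

The controller tries the candidates $v=w_ae^{k\eta}$, for all edges $a$ and all integers $k$ with $|k\eta|\le c\ell$. Write $u=\ln(f(w)/v)$. At least one candidate has $|u|\le\eta$.

**Two rounding grids.** Define thresholds
$$\tau_j=\operatorname{sign}(j)\,\ell\big((1+\gamma/\ell)^{|j|}-1\big),\qquad |j|\le J,$$
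where $J=O(\ell\log N)$ is a multiple of 4 with $\tau_{J-4}\ge N^c+1$. Then $\tau_J\le N^{O(1)}$ and $D(\tau_j)=(1+\gamma/\ell)^{|j|}$. The distance between consecutive thresholds is $\gamma D(\tau)$, where $\tau$ is the one nearer to zero.

For $\sigma\in\{0,2\}$, let $\mathrm{rd}_\sigma(t)$ be the largest $\tau_j<t$ with $j\equiv\sigma\pmod4$. If there is none, let it be $\tau_{-J}$. This function is nondecreasing.

If $\tau_{2-J}<t\le\tau_{J-2}$, rounding crosses at most four gaps, over which $D$ changes by a factor of at most 2. Hence $|\mathrm{rd}_\sigma(t)-t|\le8\gamma D(t)$. For all other $t$, the numbers $t$ and $\mathrm{rd}_\sigma(t)$ are both at least $N^c+1$ or both at most $-N^c-1$.

For a choice of grids $\sigma\in\{0,2\}^E$, put
$$g_\sigma(v)=f\Big(\big(\exp\mathrm{rd}_{\sigma_i}(\ln(w_i/v))\big)_{i\in E}\Big).$$

**Lemma 3.** *For every $\sigma$, if $|u|\le\eta$ then $|\ln g_\sigma(v)|\le3\eta$. If $|\ln g_\sigma(v)|<6\eta$ then $|u|<8\eta$.*

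*Proof.* First take any $v>0$ with $|u|\le1$. Put $t_i=\ln(w_i/f(w))$, so that $\ln(w_i/v)=t_i+u$. We have
$$8\gamma D(t_i+u)\le\eta+|t_i|/(c\ell).$$
Thus the weights $v\exp\mathrm{rd}_{\sigma_i}(t_i+u)$ are within a factor $e^\eta$ of a $c$-distortion of $w$. It follows that $|\ln g_\sigma(v)-u|\le2\eta$, which gives both claims when $|u|\le1$.

The function $g_\sigma$ is nonincreasing in $v$. Comparing with the cases $u=\pm1$ shows that $|u|>1$ implies $|\ln g_\sigma(v)|\ge1-2\eta\ge7\eta$. ∎

**Selecting a safe grid.** Fix a candidate and an edge $i$. Let $b_j$ be the result of Compare$(i,k\eta+\tau_j)$. Since $D(k\eta+\tau_j)\le(c+1)D(\tau_j)$, this is the correct bit for the inequality $\ln(w_i/v)>\tau_j$, unless
$$|\ln(w_i/v)-\tau_j|<\gamma D(\tau_j)/4.$$
These exceptional intervals are disjoint, so each edge has at most one exceptional index.

Using Nand, compute once a *selector* register
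$$S_i=\bigvee_{j\equiv2\ (\mathrm{mod}\ 4)}(b_{j-1}\wedge\neg b_{j+1}).$$
Reading 1 selects $\sigma_i=0$, and reading 0 selects $\sigma_i=2$.

- If the exceptional index is $2$ modulo 4, all odd comparisons are correct and the bit 1 is written.
- If it is $0$ modulo 4, all odd comparisons are correct and the bit 0 is written.
- Otherwise the write may be unspecified, but neither grid contains an exceptional index.

Thus, whenever $S_i$ is readable, every comparison in the selected grid is correct, however often it is repeated.

**One trial.** For each $j$ and each $h\in\{4\eta,-5\eta\}$, fix a binary fraction within a factor $e^\eta$ of $e^{\tau_j-h}$. It has $O(1)$ significant bits and polynomial length. The controller can compute any of its bits in polylogarithmic time.

A trial simulates the $\eta$-test twice, once for each $h$. Edge $i$ receives the fraction that belongs to its rounded threshold. The registers hold the test's state, work tape and head positions, and are initialized at the start of each simulation. Each step is a Boolean update computed by a scan with $O(\beta)$ registers. The controller issues a fixed number of steps, equal to an upper bound on the running time of the test.

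The input is not stored. At each step, the controller scans all input positions and selects the one under the input head. It knows the bits of $G$. A bit of the $i$-th weight is computed as
$$(S_i\wedge F_0)\vee(\neg S_i\wedge F_2).$$
Here $F_\sigma$ is that bit according to grid $\sigma$, and it is found by scanning fresh comparisons with $O(1)$ registers. If the unselected $F_\sigma$ is unspecified, its conjunction with 0 is still 0.

The trial answers yes if the test accepts for $h=4\eta$ and rejects for $h=-5\eta$. Call a trial *good* if no selector switches during it. A good trial is an error-free simulation for one fixed $\sigma$. The test accepts when $\ln g_\sigma(v)\le h-\eta$ and rejects when $\ln g_\sigma(v)\ge h+2\eta$. By Lemma 3,
$$\text{a good trial answers yes if }|u|\le\eta,\text{ and no if }|u|\ge8\eta.\tag{3}$$

**Combining trials.** Let $m=|E|$. By (R1) and (R2), at most $m$ trials for this candidate are not good. Run $m+1$ groups of $m+1$ trials each. In a register $R$, compute the OR over the groups of the AND within each group.

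At least one group consists entirely of good trials. So, by (3), the bit 1 is written to $R$ if $|u|\le\eta$. Every group contains a good trial, so the bit 0 is written if $|u|\ge8\eta$. Unspecified answers are masked in both cases.

Now issue Output$(R,k\eta)$, and go to the next candidate if the run continues. The run stops at some candidate, because one of them has $|u|\le\eta$. Whenever it stops, $|u|<8\eta$. The output instruction adds an error of at most $\kappa D(k\eta)\le\eta$ to the logarithm. The result is therefore within a factor $e^{9\eta}\le e^\delta$ of $f(w)$.

**Resources.** The numbers of candidates, trials and input positions are polynomial in $N$. Apart from the configuration of the test, we use $m$ selectors and $O(\log N)$ further registers. The controller needs polylogarithmic space and a step counter.

For (a) and (b), choose the padding so that $\beta$ exceeds the work space of the test. For (c), $\beta=N$ suffices, and the test takes at most $2^{O(N)}$ steps. In each case, Lemma 2 bounds the number of iterations by a polynomial in $N$ times the running time of the test. ∎

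### B.4 Proof of Theorem 2

**(a)** Number the cells $0,1,\dots$ along the list, so that the target is cell $2n$. Each link type carries information either always from $j-1$ to $j$, or always from $j+1$ to $j$.

Given parameters $\theta$ and $\rho>0$, define $\theta_\rho$ as follows. In every module, multiply the first-layer weights on inputs from $j-1$ by $\rho$, and those on inputs from $j+1$ by $1/\rho$. Put $w_j'=\rho^{2n-j}w_j$.

Compare the run of $\theta_\rho$ on $w$ with the run of $\theta$ on $w'$. We claim that every variable at cell $j$ in the first run is $\rho^{j-2n}$ times its counterpart in the second. By induction, every input of a module at $j$ carries this factor once the first-layer rescaling is included. By homogeneity, so does the output. The two runs therefore agree at the target.

If both $\theta$ and $\theta_\rho$ achieve the factor $K$, then $\sum_jw_j'$ and $\sum_jw_j$ are within a factor $K^2$ for almost all $w$. By continuity this holds for all $w$. Letting the first edge dominate gives
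$$|\ln\rho|\le\frac{2\ln K}{2n-1}.\tag{4}$$
An exact run of $\theta_\rho$ is an $O(|\ln\rho|)$-run of $\theta$ when $\rho$ is near 1. Hence (4) gives $n=O(1/\varepsilon)$.

Let $A$ be the set of parameters that work for all $n$. It is measurable by Fubini's theorem. The maps $\theta\mapsto\theta_\rho$ form a group of invertible linear maps. By (4), the images of $A$ under distinct maps are disjoint. If $A$ had positive measure, we would have uncountably many disjoint sets of positive Lebesgue measure, which is impossible.

**(b)** Put $\gamma=\varepsilon/(2L^3)$, and let $\psi(y)=\operatorname{sign}(y)|y|^{1+\gamma}$ act coordinatewise. Replace each module $\varphi$ by $\psi\circ\varphi\circ\psi^{-1}$, which is continuous and homogeneous.

We have $|\psi(y)-y|\le\gamma$ for $|y|\le1$, and $|\psi(y)-y|\le\gamma L^3$ for $|y|\le L$. The new module is therefore within $(L+L^3)\gamma\le\varepsilon$ of the old one on the unit cube.

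The map $\psi$ commutes with maxima and with ReLU, and it fixes unit weights. So the output changes from $x$ to $x^{1+\gamma}$. Accuracy of both networks gives $(n/K)^{1+\gamma}\le Kn$. Thus $n\le K^{3/\gamma}$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

**Span.** Let $\ell=\log N$ and $f(w)=1$, and let $w'$ be a $c$-distortion with $c$ large. A weight with $|t_i|\le\sqrt c\,\ell$ changes by a factor of at most $e^{1/\sqrt c}$. For any other edge, $w_i$ and $w_i'$ are both at most $N^{-\sqrt c/2}$ or both at least $N^{\sqrt c/2}\ge3$. For every $S\subseteq E$, therefore,
$$\big|\min(w'(S),3)-\min(w(S),3)\big|\le3\big(e^{1/\sqrt c}-1\big)+N^{1-\sqrt c/2}.$$
Truncation at 3 commutes with minima and maxima, so the same bound holds for $|\min(f(w'),3)-1|$. The bound tends to zero as $c\to\infty$, uniformly in $N\ge2$. Hence $f$ has span $\log N$.

**Shortest path.** We need a test that uses both linear space and polynomial time. We use the classical idea of treating lengths as delays. Choose an integer $k$ with $C=(1+2/k)(1+1/k)<e^\eta$, and a power of two $\Lambda\in[Nk^2,2Nk^2]$. Discard the edges of weight above 1. For the others, put
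$$L_i=\max(k,\lceil\Lambda w_i\rceil),\qquad P_i=\lfloor L_i/k\rfloor.$$

Run a clock, with the source reached at time 0. Once the tail of edge $i$ is reached, the edge counts the later clock values divisible by $P_i$. It marks its head as reached when the count equals $\lceil L_i/P_i\rceil+1$, which is at most $2k+1$. The delay lies between $L_i$ and $(1+2/k)L_i$.

Accept if the target is reached by time $C\Lambda$. If the distance is at most 1, the arrival time is at most $(1+2/k)(\Lambda+Nk)\le C\Lambda$. If the distance is at least $e^\eta$, the arrival time is at least $e^\eta\Lambda$. The test stores $O(1)$ bits per cell, a clock and input pointers, and recomputes $L_i$ when needed. Theorem 1(c) applies.

**TSP.** Cap the weights at 2, and round them up to multiples of a power of two in $[\eta/(2N),\eta/N]$. Enumerate all edge sets, and accept if some tour has rounded weight at most $1+\eta$. For small rational $\eta$, this is an $\eta$-test in linear space. Theorem 1(c) applies again. ∎

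### C.2 Proof of Corollary 2

A HomoMLP depends continuously on its parameters, uniformly on the unit cube. So all parameter vectors in some open neighborhood $O$ of the constructed one produce $\varepsilon$-runs, and they fit every instance.

The rest is a volume argument of the kind used for random interpolating networks in [17]. Let $A_n$ be the set of parameter vectors that fit almost all weights on every ordered graph of size at most $n$. These sets decrease to a set $A_\infty\supseteq O$.

Let $\operatorname{err}_n(\theta)$ be the probability under $\mathcal D_n$ that $\theta$ does not fit. By homogeneity, the weights on which $\theta$ fails form a cone. Hence $\operatorname{err}_n(\theta)>0$ for $\theta\notin A_n$.

The parameter vectors that fit the sample always include $O$. Therefore
$$\Pr[\theta\notin A_\infty]\le\frac1{\pi(O)}\left(\pi(A_n\setminus A_\infty)+\int_{\theta\notin A_n}\big(1-\operatorname{err}_n(\theta)\big)^M\,d\pi(\theta)\right).$$
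The first term tends to zero as $n\to\infty$. For fixed $n$, the second tends to zero as $M\to\infty$, by dominated convergence. ∎
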